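# Integrating out the states can slow Markov chain Monte Carlo exponentially in conditionally Gaussian state space models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the indicator variables of a conditionally Gaussian state space model are a priori independent, generating them with the states integrated out is expected to improve on the Gibbs sampler. We show that it can be exponentially worse, and that neither reordering the updates nor using blocks of bounded size prevents this. For each fixed $b$ we construct models with known variances, independent indicators, nonsingular errors and a state dimension that does not grow with the sample size $n$. The Gibbs sampler converges in total variation in a bounded number of iterations from every starting value. From one starting value, every sampler whose steps preserve the marginal posterior of the indicators, and change at most $b$ of them, needs exponentially many steps. The coefficients of the models vary with time and are exponentially large in $n$. We also show that, for independent indicators with a bounded number of values, known variances and nonsingular errors, the slowdown of the usual sweep is at most exponential. It is at most polynomial if the log posterior odds are polynomially bounded.

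*Some key words*: Collapsed Gibbs sampler; Data augmentation; Local search; Mixing time; Reduced conditional; Switching linear model.

## 1. INTRODUCTION

The Gibbs sampler for a conditionally Gaussian state space model alternates between the states and the indicator variables. Carter & Kohn (1996) showed how to generate each indicator with the states integrated out, at a cost of $O(n)$ operations for a sweep. Their approach was extended by Gerlach, Carter & Kohn (2000), given adaptive proposals by Giordani & Kohn (2008), and applied to blocks of indicators by Fiorentini, Planas & Rossi (2014). It works in problems where the Gibbs sampler is reducible, so the possible gain is unlimited. In their Remark 2·1, Carter & Kohn argue from Liu, Wong & Kong (1994) that it is likely to be the faster method whenever the indicators are a priori independent. We ask how large the loss can be in that case.

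Spectral theory limits the loss. For finite mixtures, Ascolani, Manildo & Zanella (2026) prove that the random scan marginal sampler has asymptotic variance no larger than its conditional counterpart. Ullrich (2014) shows that the Swendsen–Wang and single-bond samplers, which are related in a similar way, have spectral gaps within polynomial factors of each other. Gaitonde & Mossel (2024) give the sharp polynomial bound on the loss of spectral gap in passing from a random to a deterministic scan. On the negative side, Roberts & Sahu (1997) show that blocking can worsen a rate of convergence, and Holroyd (2011) that an extra update can increase the distance from the target. Roberts & Rosenthal (2016) and He et al. (2016) give polynomial separations between scans. Each of these examples concerns particular updating schemes.

We give a lower bound for a whole class of samplers, and the separation is between a constant and an exponential. The class allows any order of updating, including random and adaptive orders, and any Gibbs or Metropolis–Hastings move on a bounded number of indicators. In our example the random scan with the states integrated out has, asymptotically, a spectral gap at least as large as for independent variables. We know of no earlier exponential separation in this direction between data augmentation with conditionally independent indicators and its collapsed form.

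Two ingredients have precedents. Chains of doubling devices with geometrically growing weights are a standard way to slow down local search: Haken & Luby (1988), Kaznatcheev, Cohen & Jeavons (2020). The closest result is that of Kaznatcheev & Volgering (2026), in which every improving path from a given point is exponentially long although the constraint graph has pathwidth three. De Sa, Olukotun & Ré (2016) use conflicting updates to trigger a change of regime, making an inexact asynchronous Gibbs sampler exponentially slow. Our task is to combine a long descent with a short cut that exact data augmentation finds from every starting value and that no bounded move can enter, and to do so within a state space model of fixed dimension.

Section 2 gives the model and the results. Section 3 constructs an energy function, § 4 studies the Gibbs sampler on it, and § 5 proves the lower bound. Appendix 1 turns the energy function into a state space model, and Appendix 2 proves the upper bounds.

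## 2. MODEL, SAMPLING SCHEMES AND MAIN RESULTS

We consider the model

$$y_i=h_i'x_i+\gamma_ie_i,\qquad x_i=F_ix_{i-1}+\Gamma_iu_i\qquad(i=1,\ldots,n),\tag{2·1}$$

with scalar observations, $m\times1$ states and $x_0$ fixed. The errors $e_i\sim N(0,1)$ and $u_i\sim N(0,I_m)$ are independent. Write $Y$, $X$ and $K$ for the vectors of all observations, states and indicators, and let $\pi(K):=p(K\mid Y)$. Two assumptions are made throughout.

*Assumption* 1. The coefficients $h_i$, $\gamma_i$, $F_i$ and $\Gamma_i$ are known functions of $i$ and $K_i$, with $\gamma_i>0$ and $\Gamma_i$ nonsingular.

*Assumption* 2. Each $K_i$ takes finitely many values, all with positive prior probability, and the $K_i$ are a priori independent.

The $K_i$ are then also independent given $X$ and $Y$. As there are no unknown variances, the two samplers compared by Carter & Kohn (1996) take the following form.

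*Sampling Scheme C* (*collapsed sweep*). For $i=1,\ldots,n$, draw $K_i$ from $p(K_i\mid Y,K_j,j\ne i)$.

*Sampling Scheme G* (*Gibbs sampler*). Draw $X$ from $p(X\mid Y,K)$, and then $K$ from $p(K\mid Y,X)$.

We regard both as Markov chains for $K$. For Sampling Scheme G, a bound on the distance of $K$ from its posterior holds for $(X,K)$ one iteration later. The lower bound applies to the following class.

*Sampling Scheme* L($b$) (*local sampler*). At step $t$, choose a transition matrix $P_t$ that leaves $\pi$ invariant and changes at most $b$ indicators, and draw $K^{[t+1]}$ from $P_t(K^{[t]},\cdot)$. The choice of $P_t$ may be random, and may depend on the data and on the whole past, including $K^{[t]}$.

The $b$ indicators need not be adjacent. One iteration of Sampling Scheme C consists of $n$ steps of a scheme L(1).

**THEOREM 2·1.** *For each integer $b\ge1$ there are positive constants $m$, $q$, $t_0$ and $c$ with the following property. For all large $n$ there are a model (2·1) satisfying Assumption 1, with state dimension $m$ and at most $q+1$ values for each indicator, and two indicator vectors $K^\circ$ and $K^*$. For every independent prior giving each value of each indicator probability at least $2^{-n}$, and for all data with Euclidean norm $|Y|\le2^{5n}$:*

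(i) *from every starting value, Sampling Scheme G is within $2^{-n}$ of $\pi$ in total variation after $t_0$ iterations;*

(ii) *from $K^\circ$, every Sampling Scheme L($b$) is at total variation distance at least $1-2^{-n}$ from $\pi$ at each step $t\le2^{cn}$.*

*Data generated from the model with $K=K^*$ satisfy $|Y|\le2^{5n}$ with probability at least $1-2^{-n}$.*

*Proof.* The model is constructed in § 3 and Appendix 1, and the proof is completed in § 5·2. □

The next result shows that nothing worse than an exponential loss is possible. Let $t_C$ and $t_G$ be the least positive numbers of iterations after which Sampling Schemes C and G are within $\frac14$ of $\pi$ from every starting value. Let $\pi_{\min}:=\min_K\pi(K)$.

**THEOREM 2·2.** *Suppose that Assumptions 1 and 2 hold and that each indicator has at most $q$ values. Then*

$$t_C\le\big\lceil4n^2t_G\log(2\pi_{\min}^{-1/2})\big\rceil,\qquad t_C\le q^n\big\lceil4n^2t_G\log(5q^n)\big\rceil.\tag{2·2}$$

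*Proof.* See Appendix 2, which combines known comparison arguments. □

Thus, once the state dimension and the number of values are fixed and large enough, the supremum of $t_C/t_G$ over models and data is $2^{\Theta(n)}$.

*Remark* 2·1. The slow convergence cannot be seen from the spectral gap. Appendix 2 shows that, in the model of Theorem 2·1, updating a uniformly chosen indicator from its conditional distribution under $\pi$ has spectral gap at least $\{1-o(1)\}/n$. The gap for $n$ independent variables is $1/n$.

*Remark* 2·2. Sampling Scheme G may be viewed as drawing $X$ once and then $K_1,\ldots,K_n$ in turn. If $X$ is drawn afresh before each $K_i$, the result is a scheme L(1). These additional exact updates therefore change the mixing time from bounded to exponential.

*Remark* 2·3. The uniform prior is allowed in Theorem 2·1. So is a prior with $\mathrm{pr}(K_i=K_i^*)\ge1-n^{-2}$ for all $i$, and then (i) and (ii) hold with probability at least $1-2/n$ for data generated from the model itself. If the prior favours $K^\circ$ in the same way, a starting value drawn from the prior is slow with probability at least $1-1/n$. We do not obtain both properties at once.

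*Remark* 2·4. Theorem 2·1 is a worst case result. Its constants are large, and the coefficients depend on $i$ and $n$ and have entries exponentially large in $n$. Some extreme feature is unavoidable, because the first bound in (2·2) shows that an exponential slowdown of Sampling Scheme C requires exponentially large log posterior odds.

## 3. AN ENERGY FUNCTION WITH DIALS AND SWITCHES

### 3·1. *Introduction*

We construct a function

$$H(z,K)=H_0(z)+\sum_{i=1}^NH_i(z,K_i),\tag{3·1}$$

which is a strictly convex quadratic in $z$ for each $K$. Let $z_K$ be its minimiser and $\mathcal E(K):=H(z_K,K)$. The posterior of $(z,K)$ will be essentially proportional to $\exp\{-\beta H(z,K)\}$, with $\beta$ very large. A local sampler then almost never increases $\mathcal E$ appreciably. The Gibbs sampler instead minimises all the costs $H_i(z_K,\cdot)$ simultaneously.

The indicators are of two kinds. The *dials* form a gear train in which each dial turns twice as fast as the one above it. The energy decreases as they turn, but the bottom of the train must turn exponentially many times before the top moves. The *switches* provide the short cut. Turning on the switches of a row a few at a time leads into a deep valley, and turning on the last few means climbing out of it at once. The turning dials repeatedly reset the switches, after which the Gibbs sampler turns them all on together.

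### 3·2. *Definition*

Fix $b$ and put

$$q:=110\,b(b+1)2^b,\qquad r:=q-1,\qquad g:=30(b+1),\qquad D:=\lceil\log_2(2q)\rceil.$$

Let $L$ be a large integer and $R:=4^L$. Orders of magnitude refer to $L\to\infty$. They are uniform in $K$, with constants depending only on $b$.

Form a rooted tree from a path $v_1,\ldots,v_L$, the *spine*, with root $v_1$. From each $v_j$ hang a path of $D$ further vertices, called *branch* $j$, which ends in a *leaf*. The parent of $v$ is $v^-$, and *edge* $v$ joins $v$ to $v^-$. For $v\ne v_1$ define

$$J_v:=g+2\sum_{v'\text{ a child of }v}J_{v'}.\tag{3·2}$$

Then $J_v=O(2^L)=O(R^{1/2})$.

Each vertex carries a dial $a_v\in\mathbb Z_q\cup\{*\}$, except that the root dial is restricted to $\{0,1,*\}$. *Cell* $j$ consists of the dials at $v_j$ and on branch $j$, together with an array of switches $s_{jlk}\in\{0,1\}$ having rows $l=0,\ldots,b$ and columns $k=1,\ldots,r$. The vector $K$ lists all $N=O(L)$ dials and switches. In $K^\circ$ they all equal 0. In $K^*$ every dial equals $*$ and every switch equals 1.

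The continuous variable $z$ consists of:

- a vector $\phi_v$, indexed by $\mathbb Z_q$ and summing to 1, for each edge;
- a vector $w_{jl}\in\mathbb R^r$, summing to 0, for each row;
- a vector $\theta_j\in\mathbb R^r$ and a scalar $\zeta_j$ for each cell;
- a single scalar $\xi$.

Let

$$H_0(z):=\sum_v|\phi_v|^2+q^{-2}\sum_{j,l}|w_{jl}|^2+(b+1)\sum_j|\theta_j|^2+\sum_j(\zeta_j-1)^2+R^3\xi^2.$$

The cost $H_i$ of the switch $s_{jlk}$ is

$$\begin{cases}R^5\zeta_j^2&(s_{jlk}=0),\\ w_{jl}(k)^2-2w_{jl}(k)+\theta_j(k)-R\xi&(s_{jlk}=1).\end{cases}\tag{3·3}$$

A dial in cell $j$ with value $*$ has cost

$$R^5(\zeta_j-1)^2+R^3(\xi-1)^2-R^4.\tag{3·4}$$

For $a\in\mathbb Z_q$, define

$$U_v(a):=R^6\sum_{\alpha\notin\{a-1,a\}}\phi_v(\alpha)^2-J_v\phi_v(a-1)-2\phi_v(a),$$

$$V_v(a):=R^6\sum_{\alpha\notin\{2a,2a+1,2a+2\}}\phi_v(\alpha)^2-J_v\{\phi_v(2a+1)+2\phi_v(2a+2)\}.$$

Define $f_a\in\mathbb R^r$ as follows. All entries of $f_0$ equal $-1/q$. For $a=1,\ldots,r$, entry $a$ of $f_a$ equals 2 and the others equal $1/q$. Also put $f_*:=0$. In each case $\sum_k|f_a(k)|\le3$.

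A dial at vertex $v$ of cell $j$ with value $a\in\mathbb Z_q$ has as its cost the sum of:

(a) $U_v(a)$, unless $v$ is the root;

(b) $V_{v'}(a)$, for each child $v'$ of $v$;

(c) $-2(b+1)f_a'\theta_j$, if $v$ is a leaf;

(d) $R^3(\xi-1)^2-2R^3$, if $v$ is the root and $a=1$.

This completes the definition of (3·1).

The following terms are used below. On an edge, the value $a$ of the lower dial *accepts* the positions $a-1$ and $a$. The value $a$ of the upper dial accepts $2a$, $2a+1$ and $2a+2$. The value $*$ accepts every position. If neither dial of edge $v$ equals $*$, let $d_v\in\{0,\ldots,q-1\}$ be the residue of $a_v-2a_{v^-}$. The edge is then *engaged* if $d_v\le3$ and *broken* otherwise. It is broken exactly when no position is accepted by both dials.

An *alarm* is a dial equal to $*$, or the root dial equal to 1. A row is *complete* if all its switches equal 1, and a cell is *full* if all its rows are complete. We call $K$ *quiet* if it has no alarm, no broken edge and no full cell.

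When all edges are engaged, define integer *counts* by

$$A_{v_1}:=a_{v_1}\in\{0,1\},\qquad A_v:=2A_{v^-}+d_v.\tag{3·5}$$

They satisfy $A_v\equiv a_v\pmod q$.

### 3·3. *Minimising over the continuous variables*

For fixed $K$, the function $H$ is a sum of separate quadratics in $\phi_v$, $w_{jl}$, $\theta_j$, $\zeta_j$ and $\xi$, together with the constants $-R^4$ in (3·4) and $-2R^3$ in (d). The next lemma gives the components of $z_K$ and the minima of these quadratics.

**LEMMA 3·1.** *The following hold for large $L$.*

(i) *On every edge, $\phi_v=O(R^{1/2})$ and the minimum is at least $-O(R)$. On an engaged edge, $\phi_v$ is within $O(R^{-11/2})$ of the unit vector at position $\alpha_v:=2a_{v^-}+\min(d_v,2)$, and the minimum is*

$$-J_vd_v-1+2I(d_v=3)+O(R^{-5}).$$

*On a broken edge, every entry of $\phi_v$ is at least $1/(3q)$ and the minimum is at least $R^6/(2q)$.*

(ii) *In a row with $S$ ones, $w_{jl}(k)\in[0,1]$ at the ones and $w_{jl}(k)\in[-r,0]$ at the zeros, with $w_{jl}=0$ if $S=0$ or $S=r$. The minimum lies in $[-S,-S+1]$ if $S<r$, and is 0 if $S=r$.*

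(iii) *If the leaf of cell $j$ has value $a$ and column $k$ has $S_k$ ones, then $\theta_j(k)=f_a(k)-S_k/\{2(b+1)\}\in[-2,2]$. The minimum is $-(b+1)|\theta_j|^2$.*

(iv) *Always $\zeta_j\in[0,1]$ and the minimum is nonnegative. In a full cell $\zeta_j=1$. In a cell with no $*$ the minimum is at most 1, and $\zeta_j\le R^{-5}$ unless the cell is full. In a cell that has a $*$ and is not full, the minimum is at least $R^5/2$.*

(v) *Always $\xi\in[0,1]$ and the minimum is at least $-o(1)$. If there is an alarm, $\xi\ge\frac12$. If there is none, both $R\xi$ and the minimum are $o(1)$.*

*Proof.* The quadratic in (i) has the form $\sum_\alpha\{\omega_\alpha\phi(\alpha)^2-\lambda_\alpha\phi(\alpha)\}$, with $\lambda_\alpha=O(R^{1/2})$. The weight $\omega_\alpha$ equals 1 on the set $\mathcal A$ of positions accepted by both dials, and equals $R^6+1$ or $2R^6+1$ elsewhere. Subject to $\sum\phi(\alpha)=1$, the minimiser is

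$$\phi(\alpha)=\frac{\omega_\alpha^{-1}}{\sum_{\alpha'}\omega_{\alpha'}^{-1}}+\frac{\lambda_\alpha-\bar\lambda}{2\omega_\alpha},\tag{3·6}$$

where $\bar\lambda$ is the average of the $\lambda_\alpha$ with weights $\omega_\alpha^{-1}$. The general bounds follow, as do those for a broken edge, where $\mathcal A$ is empty.

On an engaged edge, (3·6) gives $\phi(\alpha)=O(R^{-11/2})$ outside $\mathcal A$. The set $\mathcal A$ is $\{a_v\}$ for $d_v=0$, is $\{a_v-1,a_v\}$ for $d_v=1,2$, and is $\{a_v-1\}$ for $d_v=3$. On it, $\lambda_\alpha=J_vd_v+2I(\alpha=a_v)$. When $\mathcal A$ has two elements, (3·6) therefore gives $\phi(a_v)-\phi(a_v-1)=1$. In each case the constraint now shows that $\phi$ is close to the stated unit vector, and substitution gives the minimum.

In (ii), symmetry and strict convexity make $w_{jl}$ constant on the ones and on the zeros, which settles $S=0$ and $S=r$. For $0<S<r$ the two values are $\nu$ and $-S\nu/(r-S)$, where $\nu$ minimises

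$$S\Big\{\Big(1+\frac{rq^{-2}}{r-S}\Big)\nu^2-2\nu\Big\}.$$

Thus $\nu=(r-S)/(r-S+rq^{-2})$. The minimum is $-S\nu$, and $S(1-\nu)\le r^2q^{-2}<1$.

Part (iii) follows by completing the square. In (iv) the quadratic is $M_1(\zeta_j-1)^2+M_0\zeta_j^2$, where $M_1-1$ is $R^5$ times the number of dials equal to $*$ in the cell, and $M_0$ is $R^5$ times the number of its switches equal to 0. The minimiser is $M_1/(M_0+M_1)$ and the minimum is $M_0M_1/(M_0+M_1)$.

For (v), suppose there are $N_a$ alarms and $N_1$ switches equal to 1. The quadratic is $R^3\xi^2+N_aR^3(\xi-1)^2-RN_1\xi$, with minimiser $\{N_a+N_1/(2R^2)\}/(1+N_a)$. Its minimum is at least $-N_1^2/(4R)$, with equality if $N_a=0$. □

### 3·4. *The corresponding state space model*

Call $K'$ a *response* to $K$ if

$$H_i(z_K,K_i')\le\min_aH_i(z_K,a)+\frac1{2q}\qquad(i=1,\ldots,N).$$

The next lemma reduces Theorem 2·1 to deterministic statements about responses and about $\mathcal E$.

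**LEMMA 3·2.** *There are constants $m$ and $n_0$, depending only on $b$, such that the following holds for large $n$ and $L=\lfloor n/n_0\rfloor$. There is a model (2·1) of state dimension $m$, satisfying Assumption 1, in which $N$ of the indicators are the dials and switches and the rest take a single value. For all priors and data allowed in Theorem 2·1:*

(i) *from any $K$, an iteration of Sampling Scheme G produces a response to $K$ with probability at least $1-2^{-2n}$;*

(ii) *if $\mathcal E(K')\ge\mathcal E(K)+1$, then $\pi(K')/\pi(K)\le\exp(-2^n)$.*

*Moreover, $\mathrm{pr}(|Y|>2^{5n}\mid K=K^*)\le2^{-n}$.*

*Proof.* See Appendix 1. □

## 4. GENERATING THE INDICATORS CONDITIONALLY ON THE STATES

We first find the responses to a given $K$.

**LEMMA 4·1.** *Let $L$ be large and let $K'$ be a response to $K$.*

(i) *If $K$ has a broken edge, then $K'$ has an alarm.*

(ii) *If $K$ has an alarm, then every cell of $K'$ is full.*

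(iii) *A cell that is full in $K$ is full in $K'$, and all its dials equal $*$ in $K'$.*

*Suppose now that $K$ is quiet.*

(iv) *The dial at $v$ advances to $a_v+1$ if $v$ is the root or has $d_v\le2$, and in addition $d_{v'}\ge2$ for every child $v'$. Otherwise it is unchanged.*

(v) *Let the leaf of a cell have value $a$ in $K$. If $a\ne0$, then column $a$ becomes zero and every zero column of the cell stays zero. If $a=0$ and all switches of the cell equal 0, then the cell becomes full.*

*Proof.* All costs are evaluated at $z_K$. By Lemma 3·1, the terms of a dial's cost that are linear in $\phi$ or $\theta$ are $O(R)$. Each value in $\mathbb Z_q$ therefore costs at least $-O(R^3)$.

For a dial on a broken edge, each such value costs at least $R^6/(9q^2)-O(R^3)$, whereas $*$ costs at most $R^5$. This proves (i). In a full cell $*$ costs at most $R^3-R^4$, which proves the statement about dials in (iii).

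For a switch, the cost of 1 minus the cost of 0 is

$$\Delta=w_{jl}(k)^2-2w_{jl}(k)+\theta_j(k)-R\xi-R^5\zeta_j^2.\tag{4·1}$$

The first three terms total at most $q^2+2$. If there is an alarm then $\xi\ge\frac12$, and if the cell is full then $\zeta_j=1$. In either case $\Delta<-1$, proving (ii) and the rest of (iii).

Let $K$ be quiet. The last two terms of (4·1) are then $o(1)$. If $a\ne0$, then $\Delta\ge-1+\frac32-o(1)$ in column $a$. In a zero column, $w_{jl}(k)\le0$ and $\theta_j(k)\ge1/q$, so $\Delta\ge1/q-o(1)$. If $a=0$ and all the switches equal 0, then $w_{jl}=0$ and $\Delta\le-1/q$. This proves (v).

For (iv), call a value in $\mathbb Z_q$ *available* to a dial if, on each incident edge, it accepts the position given by Lemma 3·1(i). The current value is available and costs $O(R^{1/2})$. Unavailable values and $*$ cost at least $R^5/2$, so they are not chosen. For available values, the terms $U$ and $V$ may be evaluated at the unit vectors with error $O(R^{-5})$.

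If $v$ is not the root, only $\alpha_v$ and $\alpha_v+1$ can be available. Suppose both are. Then $\alpha_{v'}=2\alpha_v+2$ for each child $v'$, and passing from $\alpha_v$ to $\alpha_v+1$ changes the sum of (a) and (b) by

$$-J_v+2+2\sum_{v'}J_{v'}+o(1)=-g+2+o(1).$$

Term (c) changes by at most $24(b+1)$. Since $g=30(b+1)$, the value $\alpha_v+1$ is chosen.

If $d_v=3$, then $\alpha_v+1=a_v$ and the dial stays. If $d_v\le2$, then $\alpha_v=a_v$, so the dial advances exactly when $a_v+1$ is available. As $\alpha_{v'}=2a_v+\min(d_{v'},2)$, this means that $d_{v'}\ge2$ for every child. At the root, the value 1 is available under the same condition, and is then chosen because term (d) is at most $-R^3$. □

The next lemma shows that the short cut is always found, in a time that does not depend on $L$.

**LEMMA 4·2.** *Let $L$ be large and $t_0:=2qD+5$. If $K^{[t+1]}$ is a response to $K^{[t]}$ for $0\le t<t_0$, then $K^{[t_0]}=K^*$.*

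*Proof.* Suppose that $K^{[t]}$ is not quiet. By Lemma 4·1(i) and (iii), there is an alarm at time $t$ or $t+1$. One step later all cells are full, and after another step the indicators equal $K^*$. The only response to $K^*$ is $K^*$. It is therefore enough to show that, with $T:=2qD+1$, the vectors $K^{[0]},\ldots,K^{[T+1]}$ cannot all be quiet.

Suppose that they are. Under the rule in Lemma 4·1(iv), $d_v$ increases by 1 when $v$ advances and decreases by 2 when $v^-$ advances, and stays in $\{0,1,2,3\}$. Hence the count $A_v$ increases by 1 exactly when $v$ advances. Let $v_j$ be the lowest spine vertex that is the root or has $d_{v_j}\le2$ at time 0. We count the advances in branch $j$ between times 0 and $T$ in two ways.

The leaf advances fewer than $2q$ times. Otherwise it would take the values $1,\ldots,r$ in turn and then reach 0, at some time $t\le T$. By Lemma 4·1(v), all switches of the cell would equal 0 at time $t$, and the cell would be full at time $t+1$.

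For the vertex $v$ at distance $i\ge1$ above the leaf, (3·5) gives

$$0\le A_{\rm leaf}-2^iA_v\le3(2^i-1).\tag{4·2}$$

This vertex therefore advances fewer than $q+3\le2q$ times. In all, branch $j$ makes fewer than $2qD$ advances.

Call the branch *saturated* if $d_v=3$ at all its vertices. When it is not saturated, its lowest vertex with $d_v\le2$ advances. We show that it is saturated at no more than one of the times $0,\ldots,T-1$.

At such a time the upper bound in (4·2) is attained for $v=v_j$ and $i=D$. Had $v_j$ already advanced, the leaf would have advanced at least $2^D\ge2q$ times. So $v_j$ has not yet advanced. Consequently $d_{v_j}\le2$ still holds, if $j>1$. Also $d_{v_{j+1}}=3$ still holds, if $j<L$, because $v_{j+1}$ cannot advance before $v_j$ does. By Lemma 4·1(iv), $v_j$ advances at the next step, which excludes any later time of saturation.

The branch thus makes at least $T-1=2qD$ advances, a contradiction. □

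## 5. GENERATING THE INDICATORS WITH THE STATES INTEGRATED OUT

### 5·1. *An energy barrier*

Let $\mathcal T$ be the set of quiet vectors with no complete row, and let $\Phi(K):=A_{v_L}$. Then $K^\circ\in\mathcal T$ and $\Phi(K^\circ)=0$, while $K^*\notin\mathcal T$.

**LEMMA 5·1.** *Let $L$ be large. Suppose that $K\in\mathcal T$, that $\Phi(K)\le2^{L-1}-3\cdot2^b$, and that $K'$ differs from $K$ in at most $b$ indicators. Then either $\mathcal E(K')\ge\mathcal E(K)+1$, or $K'\in\mathcal T$ and $\Phi(K')\le\Phi(K)+3\cdot2^b$.*

*Proof.* Lemma 3·1 gives $\mathcal E(K)\le O(L)$. Each cell has $b+1$ incomplete rows in $K$, so no cell is full in $K'$. If $K'$ has a broken edge or a dial equal to $*$, Lemma 3·1 then gives

$$\mathcal E(K')\ge R^5/2-O(LR^4),$$

and the first alternative holds. We may therefore assume that every edge of $K'$ is engaged.

Let $\delta_v$ be the change in the count $A_v$. By (3·5),

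$$|\delta_v|\le2|\delta_{v^-}|+3.$$

At the root $|\delta_{v_1}|\le1$, and $\delta_v\equiv0\pmod q$ wherever the dial is unchanged. Proceed down the tree. After $i\le b$ consecutive changed dials, $|\delta_v|\le3(2^i-1)$. At an unchanged dial that follows, $|\delta_v|\le3(2^{b+1}-1)<q$, which forces $\delta_v=0$. By induction, $\delta_v=0$ at every unchanged dial and $|\delta_v|<3\cdot2^b$ at the others.

In particular, $\Phi(K')<\Phi(K)+3\cdot2^b\le2^{L-1}$. A root value of 1 would give $\Phi(K')\ge2^{L-1}$, so $K'$ is quiet. If it has no complete row, the second alternative holds.

Suppose that it has a complete row. That row had at least $r-b$ ones in $K$, so by Lemma 3·1(ii) its contribution to $\mathcal E$ rises by at least $q-b-2$. It remains to bound the possible decreases.

The rows that remain incomplete lose at most $2b$ in total. Since the root count is 0, equations (3·2) and (3·5) give

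$$\sum_{v\ne v_1}J_vd_v=g\sum_{v\ne v_1}A_v$$

for both $K$ and $K'$. At most $3b$ edges are affected, so the edges lose at most $3b2^bg+6b+o(1)$. By Lemma 3·1(iii), changing one switch alters the contribution of $\theta_j$ by at most 2, and changing one leaf alters it by at most $24(b+1)$. These terms therefore lose at most $24b(b+1)$. The terms in $\zeta_j$ lose at most $b$, and the term in $\xi$ loses $o(1)$. Hence

$$\begin{aligned}\mathcal E(K')-\mathcal E(K)&\ge q-90b(b+1)2^b-24b(b+1)-10b-2-o(1)\\&\ge q-105\,b(b+1)2^b-o(1)>1.\qquad\square\end{aligned}$$

### 5·2. *Proof of Theorem* 2·1

Take the model of Lemma 3·2, which includes the statement about the data. By Lemmas 3·2(i) and 4·2, Sampling Scheme G is at $K^*$ after $t_0$ iterations with probability at least $1-t_02^{-2n}$, whatever its starting value. Starting it from $\pi$ shows that

$$\pi(K^*)\ge1-t_02^{-2n}.\tag{5·1}$$

Part (i) follows for large $n$.

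Any $\pi$-invariant matrix $P$ satisfies $P(K,K')\le\pi(K')/\pi(K)$. By Lemma 3·2(ii), a step of Sampling Scheme L($b$) therefore increases $\mathcal E$ by 1 or more with probability at most $(q+1)^n\exp(-2^n)$, conditionally on the past and on the choice of $P_t$. For large $n$, the probability that this occurs in the first $2^{L-b-3}$ steps is at most $2^{-2n}$.

Suppose it does not occur. Starting from $K^\circ$, Lemma 5·1 and induction give $K^{[t]}\in\mathcal T$ and $\Phi(K^{[t]})\le3\cdot2^bt$ for all $t\le2^{L-b-3}$. For these $t$ it follows that $\mathrm{pr}(K^{[t]}=K^*)\le2^{-2n}$. Comparison with (5·1) proves part (ii), with $c=1/(2n_0)$. □

## APPENDIX 1

### *Proof of Lemma* 3·2

We write $H$ as a sum of squares, interpret the squares as a Gaussian regression, and put the regression in the form (2·1).

*Step* 1: *a sum of squares.* Let $z^*:=z_{K^*}$ and $\eta:=z-z^*$. Use orthonormal coordinates for each vector making up $\eta$, within the subspace of zero sum where this applies. The quadratic part $Q(\eta)$ of $H_0$ is then diagonal, and $Q(\eta)\ge q^{-2}|\eta|^2$.

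Let *window* $j$ consist of the coordinates of $\xi$, $\zeta_j$, $\theta_j$, the $w_{jl}$, and the $\phi_v$ on edges incident to a dial of cell $j$. The costs of cell $j$ involve only window $j$. The size of a window is at most a constant $m_0$, and the windows containing a given coordinate are consecutive.

For indicator $i$, let $Q_i$ be $1/(2N)$ times the part of $Q$ belonging to the window of its cell. Then $Q_0:=Q-\sum_iQ_i$ is diagonal and $Q_0\ge Q/2$. Define

$$\tilde H_i(\eta,a):=H_i(z^*+\eta,a)-H_i(z^*,K_i^*)-\nabla H_i(z^*,K_i^*)'\eta+Q_i(\eta).$$

Since $z^*$ minimises $H(\cdot,K^*)$,

$$Q_0(\eta)+\sum_i\tilde H_i(\eta,K_i)=H(z,K)-\mathcal E(K^*).\tag{A1·1}$$

We claim that every $\tilde H_i(\cdot,a)$ is nonnegative. For $a=K_i^*$ it is a nonnegative quadratic form, with coefficients $O(R^5)$. For the other values, note that at $z^*$ we have $\phi_v(\alpha)=1/q$, $w_{jl}=0$, $\theta_j(k)=-\frac12$, $\zeta_j=1$ and $\xi\in[\frac12,1]$. Write $\eta_\xi$ for the coordinate of $\xi$ and $\bar\eta$ for the rest of the window, so that

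$$Q_i(\eta)\ge(q^{-2}|\bar\eta|^2+R^3\eta_\xi^2)/(2N).$$

Discard the squared terms of $H_i(\cdot,a)$. For a dial with $a\ne*$ this gives

$$\tilde H_i\ge R^4-O(R^3)-O(R^{1/2})|\bar\eta|-O(R^3)|\eta_\xi|+Q_i\ge R^4-O(NR^3)>0.$$

For a switch with $a=0$ it gives

$$\tilde H_i\ge R/2-O(1)|\bar\eta|-R|\eta_\xi|+Q_i\ge R/2-O(N)>0.$$

This proves the claim.

Put

$$n_0:=1+(m_0+1)\{D+1+(b+1)r\},\qquad\Lambda:=2^n,\qquad\beta:=\Lambda^{100}.$$

As $L=\lfloor n/n_0\rfloor$, we have $R\le\Lambda$. Let $\psi_i$ be the $(m_0+1)\times1$ vector consisting of 1 followed by the window of $\eta$ for indicator $i$, padded with zeros. A nonnegative quadratic polynomial in the window is a positive semidefinite form in $\psi_i$. Hence

$$2\beta\tilde H_i(\eta,a)=|B_i(a)\psi_i|^2$$

for square matrices $B_i(a)$ with entries $O(\beta^{1/2}R^3)$, whose columns corresponding to the padding are zero.

*Step* 2: *a Gaussian regression.* Give $\eta$ the prior density proportional to $\exp\{-\beta Q_0(\eta)\}$, independently of $K$. Its coordinates are independent normal variables with variances $O(1/\beta)$. Observe

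$$Y_i=B_i(K_i)\psi_i+Z_i\qquad(i=1,\ldots,N),\tag{A1·2}$$

where the $Z_i$ are independent standard normal vectors. Complete $Y$ to length $n$ with independent $N(0,1)$ observations. Then

$$E(|Y|^2\mid K=K^*)=n+2\beta\sum_iE\{\tilde H_i(\eta,K_i^*)\}=n+O(NR^5)\le\Lambda^6.\tag{A1·3}$$

By (A1·1), the posterior density of $(z,K)$ is proportional to $p(K)\exp\{-\beta H^Y(z,K)\}$. Here $H^Y$ is obtained from (3·1) by replacing $H_i$ with

$$H_i^Y(z,a):=H_i(z,a)-\beta^{-1}Y_i'B_i(a)\psi_i.$$

Let $|Y|\le\Lambda^5$ and let $n$ be large. Each $H_i^Y-H_i$, and also $H^Y-H$, is affine in $\eta$, with constant term and gradient of norm at most $\Lambda^{-41}$. The Hessian of $H(\cdot,K)$ has eigenvalues in $[2q^{-2},\Lambda^7]$, and $|z_K-z^*|\le\Lambda$ by Lemma 3·1. The minimiser of $H^Y(\cdot,K)$ is therefore within $O(\Lambda^{-41})$ of $z_K$, and its minimum is $\mathcal E(K)+o(1)$.

Ratios of prior probabilities and of Hessian determinants are at most $2^{O(n^2)}$. Integrating out $z$ thus shows that

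$$\pi(K')/\pi(K)\le e^{-\beta/2}\quad\text{whenever}\quad\mathcal E(K')\ge\mathcal E(K)+1.\tag{A1·4}$$

Next, $E(|z-z_K|^2\mid K,Y)=O(\Lambda^{-82})+O(n/\beta)$. By Markov's inequality, $|z-z_K|\le\Lambda^{-20}$ except with conditional probability $O(\Lambda^{-42})$. The gradients of the costs are at most $\Lambda^7$ on this ball, so there $H_i^Y(z,a)=H_i(z_K,a)+o(1)$, uniformly in $i$ and $a$.

Given $z$ and $Y$, the indicators are independent, with probabilities proportional to $\mathrm{pr}(K_i=a)\exp\{-\beta H_i^Y(z,a)\}$. For $z$ in the ball, a value that violates the definition of a response has probability at most $\Lambda\exp\{-\beta/(4q)\}$. Therefore, in the regression model,

$$\mathrm{pr}(\text{a Gibbs iteration from }K\text{ produces a response to }K)\ge1-\Lambda^{-3}.\tag{A1·5}$$

*Step* 3: *state space form.* Let the state consist of a constant component, $m_0$ storage components and a buffer of length $m_0+1$, so that $m=2m_0+2$. Take $x_0=(1,0,\ldots,0)'$. Each cell occupies $n_0$ consecutive times. Unless stated otherwise, a component is copied from one time to the next without error.

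At the first time of cell $j$, the coordinates of window $j$ that are not in the preceding window are generated from their priors. They overwrite storage components that are no longer needed. The observation at this time is $y=e$, with $e$ standard normal.

Each indicator $i$ of the cell then occupies $m_0+1$ times. At the first of them, the buffer is overwritten by $B_i(K_i)\psi_i+Z_i$, with $\psi_i$ read from the constant and storage components of the preceding state. The entries of the buffer are observed without error, one at each of these times. At the $n-Ln_0$ times left over at the end, $y=e$.

This is a model of the form (2·1) that reproduces (A1·2). Only the transition matrices depend on the indicators, and the matrices $\Gamma$ are diagonal. To satisfy Assumption 1, replace each zero $\gamma$ and each zero diagonal entry of $\Gamma$ by $\varepsilon>0$.

For each $K$, the pair $(X,Y)$ is Gaussian with mean and variance continuous in $\varepsilon\ge0$. Every observation contains a standard normal error that enters no other observation, so $\mathrm{var}(Y\mid K)\ge I_n$. It follows that $p(Y\mid K)$, and the mean and variance of $X$ given $K$ and $Y$, are jointly continuous in $(\varepsilon,Y)$, including at $\varepsilon=0$.

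For $\varepsilon>0$, the probability that $K_i=a$ given $X$ and $Y$ is proportional to

$$\mathrm{pr}(K_i=a)\exp\{-\tfrac12|\chi_i-B_i(a)\psi_i|^2\},$$

where $\chi_i$ is the newly written buffer. After normalisation this is a bounded continuous function of $X$ that does not involve $\varepsilon$. At $\varepsilon=0$ we have $\chi_i=Y_i$, and it is the conditional probability in the regression model.

Thus, as $\varepsilon\to0$, both $\pi$ and the transition matrix of Sampling Scheme G converge to those of Step 2. The convergence is uniform over the compact set of priors and data allowed in Theorem 2·1, and the limiting $\pi$ is bounded away from zero on that set. For small enough $\varepsilon$, (A1·5) and (A1·4) therefore give parts (i) and (ii) of the lemma. The left side of (A1·3) is also continuous in $\varepsilon$, and Markov's inequality gives the final statement. □

## APPENDIX 2

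### *Proof of Theorem* 2·2

Write $\|\cdot\|$ for the norm of $L^2(\pi)$, and take all expectations under the posterior. Sampling Scheme G has the self-adjoint, positive semidefinite operator $Gf=E\{E(f\mid X)\mid K\}$. Let $\rho$ be its largest eigenvalue on functions of mean zero.

Evaluating an eigenfunction where its modulus is greatest shows that $\rho^t$ is at most twice the worst total variation distance after $t$ iterations. Hence $\rho^{t_G}\le\frac12$, and so $1-\rho\ge1/(2t_G)$.

Let $P_if:=E(f\mid K_j,j\ne i)$. The Efron–Stein inequality states that the variance of a function of independent variables is at most the sum, over those variables, of its expected conditional variance given the others (Efron & Stein, 1981; Steele, 1986). Applying it conditionally on $X$ gives, for $f$ of mean zero,

$$(1-\rho)\|f\|^2\le E\,\mathrm{var}(f\mid X)\le\sum_{i=1}^nE\,\mathrm{var}(f\mid X,K_j,j\ne i)\le\sum_{i=1}^n\|f-P_if\|^2.\tag{A2·1}$$

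The random scan $n^{-1}\sum P_i$ therefore has spectral gap at least $(1-\rho)/n$. In the model of Theorem 2·1, $\rho^{t_0}\le2^{1-n}$, which proves Remark 2·1.

We pass to the sweep $C=P_1\cdots P_n$ by the telescoping argument of Gaitonde & Mossel (2024). Put $f^{(0)}:=f$ and $f^{(i)}:=P_if^{(i-1)}$, so that $f^{(n)}=C^*f$, where $C^*$ is the adjoint. The $P_i$ are orthogonal projections and $f^{(i)}$ lies in the range of $P_i$. Hence

$$\|f-P_if\|^2\le\|f-f^{(i)}\|^2\le n\sum_{j=1}^n\|f^{(j)}-f^{(j-1)}\|^2=n(\|f\|^2-\|C^*f\|^2).$$

With (A2·1), this shows that $C$ has norm at most $e^{-\delta}$ on functions of mean zero, where $\delta:=1/(4n^2t_G)$. By the Cauchy–Schwarz inequality, the total variation distance after $t$ sweeps is at most $\frac12\pi_{\min}^{-1/2}e^{-\delta t}$. This gives the first bound in (2·2).

For the second we use the characteristic polynomial, following Jerison (2013). Let $M\le q^n$ be the number of indicator vectors, and let $\Pi$ be the $M\times M$ matrix with every row equal to $\pi$. Put $s:=\lceil\delta^{-1}\log(5q^n)\rceil$ and $W:=C^s-\Pi$. All eigenvalues of $W$ have modulus at most $1/(5M)$. For $k\ge1$ we have $W^k=C^{sk}-\Pi$, so every power of $W$ has maximum absolute row sum $\|W^k\|_\infty\le2$. The Cayley–Hamilton theorem now gives

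$$\|C^{sM}-\Pi\|_\infty\le2\sum_{k=1}^M\binom Mk(5M)^{-k}\le2(e^{1/5}-1)<\tfrac12.$$

The left side is twice the worst total variation distance after $sM$ sweeps, so $t_C\le sq^n$. □
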